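# Functional Bandits Without Estimating Every Arm

Claude

*Autonomous unpublished manuscript*

## Abstract

In the functional bandit problem, one seeks the arm whose distribution maximises a known functional. Current methods estimate the functional on each arm separately, which for entropy on $S$ symbols takes nearly $S$ pulls per arm. We show that samples from some arms can instead be used to design cheap tests that eliminate the others. The resulting algorithm is correct on every instance, and its cost adapts to the unknown dimension $r$ of the span of the arms. For every continuous functional, its cost with many arms nearly matches that of the best policy allowed to assume this dimension. For $K$ arms, accuracy $\varepsilon$ and error probability $\delta$, we prove that maximising entropy costs $r(S+K)/\varepsilon+K\log(1/\delta)/\varepsilon^2$ pulls, up to logarithmic factors. Any policy built on symmetric single-arm estimators needs order $KS/(\varepsilon\log S)$ pulls even when $r=2$. At fixed accuracy and confidence, minimising entropy costs $r(S+K)+K\sqrt S$, again up to logarithmic factors.

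## 1 Introduction

A stochastic bandit has $K$ arms, each producing independent samples from an unknown distribution. Optimal-arm identification asks for a good arm after as few pulls as possible. Tran-Thanh and Yu (2014) proposed to measure the quality of an arm by a general functional of its distribution. One of their motivating problems was to find the arm of maximum entropy in natural language processing. Their Batch Elimination algorithm estimates the functional on every remaining arm and drops the arms with the lowest estimates.

For functionals such as entropy, this is expensive. On an alphabet of $S$ symbols, one estimate can require order $S/\log S$ samples, and the price is paid $K$ times. It looks unavoidable, because a sample from one arm places no constraint on another.

However, the samples of one arm can suggest *which test to apply* to another. If every candidate test is valid for all distributions, a bad suggestion wastes pulls but cannot invalidate the answer. A good suggestion may be far cheaper than estimation. For example, any code that compresses an arm well shows that its entropy is low, wherever the code came from.

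We build on this observation an algorithm called Pooled Elimination. On every instance, it returns an $\varepsilon$-optimal arm with probability at least $1-\delta$. Its cost depends on the dimension $r$ of the span of the arms, which it is not told. If the arms are mixtures of a few unknown topics, for instance, then $r$ is at most the number of topics plus one.

Our main contributions are upper and lower bounds that agree up to logarithmic factors:

| Problem | Number of pulls | Result |
|---|---|---|
| Any continuous functional, many arms, fixed $\delta$ | $K\,n_r(\varepsilon)$ | Theorem 4 |
| Maximum entropy | $r(S+K)/\varepsilon+K\log(1/\delta)/\varepsilon^2$ | Theorem 8 |
| Minimum entropy, fixed $\varepsilon$ and $\delta$ | $r(S+K)+K\sqrt S$ | Theorem 9 |

Here $n_r$ is the sample size of a one-arm testing problem, and the first row allows an arbitrarily small change in $\varepsilon$. The lower bounds hold even for policies that know $r$ and may fail on instances of larger dimension.

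Theorem 10 shows that pooling is necessary. Batch Elimination with any symmetric entropy estimator needs order $KS/(\varepsilon\log S)$ pulls in dimension two. With $K=S$ and fixed $\varepsilon$ and $\delta$, pooling therefore reduces the cost from nearly $S^2$ to nearly $S$.

Sections 3 and 4 describe and analyse the algorithm. Section 5 treats continuous functionals, and Section 6 refines the results for entropy. The last section discusses limitations.

## 2 Related work

For the mean, the worst-case sample complexity is of order $K\log(1/\delta)/\varepsilon^2$ (Mannor and Tsitsiklis, 2004). Structure shared by the arms can lower the cost on particular instances. However, Réda et al. (2021) show that linear structure cannot be exploited without a known bound on its misspecification. For entropy, we find that structure helps without being assumed.

Agrawal et al. (2021) give asymptotically optimal algorithms for tail-risk measures. Degenne and Serré (2026) determine optimal identification rates in general models. These results concern the limit $\delta\to0$, in which the cost of a large alphabet is of lower order.

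Weinberger and Yemini (2023) study entropy bandits, and Egger et al. (2024) study the identification of a channel of maximum capacity. Both use a separate confidence interval for each arm. The minimax cost of one entropy estimate is known (Valiant and Valiant, 2011; Jiao et al., 2015; Wu and Yang, 2016), and there are estimators that adapt to the distribution (Hao and Orlitsky, 2020). Theorem 10 applies to policies built on any of these entropy estimators.

Learning a decision rule from parallel problems goes back to Robbins (1951). Closest to our loop is personalised collaborative learning (Blum et al., 2017), which repeatedly learns from the remaining tasks and removes those it has solved. Untrusted advice is known to speed up distribution testing (Chiesa and Gur, 2018; Herman and Rothblum, 2022; Aliakbarpour et al., 2024). In our problem there is no adviser, and the advice must be learned from the arms and paid for in pulls. Further borrowed tools are credited where they are used.

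## 3 The Functional Bandit Model

An instance consists of $K\geq2$ distributions $P_1,\dots,P_K$ on an alphabet of $S\geq2$ symbols. Pulling arm $i$ gives a fresh sample from $P_i$. The functional $G$ is a known continuous function on the probability simplex, and $G_i=G(P_i)$.

Fix $0<\varepsilon\leq1$ and $0<\delta\leq1/10$. A policy is *correct* on an instance if it stops almost surely and, with probability at least $1-\delta$, returns an arm $i$ with $G_i\geq\max_jG_j-\varepsilon$. Its *cost* is its expected number of pulls. If $\varepsilon$ is below the smallest gap, a correct policy identifies the best arm.

Let $u$ be the uniform distribution. We call a linear subspace of $\mathbb R^S$ *admissible* if it contains $u$.

**Definition 1 (Dimension).** The class $\mathcal D_r$ consists of the instances in which all arms, with at most one exception, lie in an admissible subspace of dimension at most $r$.

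Every instance belongs to $\mathcal D_{\min(K,S)}$. Our benchmark is
$$
\mathrm{OPT}_r=\inf_{\text{policies correct on }\mathcal D_r}\ \sup_{\text{instances in }\mathcal D_r}\ \text{cost}.
$$

Throughout, $c$ and $C$ denote positive absolute constants, logarithms are natural, and $|f|=\sum_xf(x)$. Set
$$
\delta'=\frac{\delta}{2K}\leq\frac1{40},\qquad \beta=\log\frac1{\delta'}.
$$
Fix a slack $0<\eta\leq\varepsilon/4$. By uniform continuity, we can choose $0<\omega\leq1$ such that
$$
\|P-Q\|_1\leq\omega\quad\Longrightarrow\quad |G(P)-G(Q)|\leq\eta. \tag{1}
$$

Let $M\geq1$ be a number of samples sufficient to estimate $G$ within $\eta$, with probability at least $1-\delta'$, for every distribution. The empirical distribution has expected $\ell_1$ error at most $\sqrt{S/M}$. By McDiarmid's inequality, we may therefore take
$$
M\leq C(S+\beta)/\omega^2. \tag{2}
$$

### 3.1 The Pooled Elimination Algorithm

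The algorithm estimates only a few random arms, called pivots. It removes the others with a *screen*. A screen receives a nonempty set $B$ of arms and a level $\theta$, draws fresh samples, and discards some arms of $B$. Its decision about one arm may use the samples of all of them.

We use a screen $\Sigma_r$ for each $r=1,\dots,S$. It makes at most $s_r$ pulls, where $s_1\leq\dots\leq s_S$. Let $R=\lceil5\log K\rceil+24$.

**Algorithm 1: Pooled Elimination**

1. Initialise $B=\{1,\dots,K\}$ and $s=M$.
2. Repeat the following round $R$ times, going to step 4 as soon as $B$ is empty.
   - Remove a uniformly random pivot from $B$, and estimate its value from $M$ pulls.
   - Let $\theta$ be the largest estimate recorded so far.
   - Apply $\Sigma_r$ to $(B,\theta)$ for the largest $r$ with $s_r\leq s$, if there is one.
3. Double $s$ and return to step 2.
4. Output the pivot with the largest estimate.

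## 4 Performance Analysis

We first state what is required of a screen. One requirement concerns all instances, and the other only those on which we want to be fast.

**Definition 2 (Sound and effective screens).** A screen is *sound* if, for every instance and every $(B,\theta)$, each arm with $G_i>\theta+\varepsilon-\eta$ is discarded with probability at most $\delta'$. It is *effective* on an instance if, for every $(B,\theta)$, the expected number of arms it keeps is at most
$$
\#\{i\in B:G_i>\theta+\eta\}+\tfrac14|B|+1.
$$

**Theorem 1 (Generic guarantee).** If all the screens are sound, Pooled Elimination is correct on every instance. If $\Sigma_r,\dots,\Sigma_S$ are effective on an instance, the cost on that instance is at most $12R(M+s_r)$.

*Proof.* Each round removes a pivot, so there are at most $K$ rounds. Fix a best arm $i^*$. With probability at least $1-2K\delta'=1-\delta$, every pivot estimate is within $\eta$, and $i^*$ is not discarded in any round with $G_{i^*}>\theta+\varepsilon-\eta$.

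Suppose that this event occurs. If $i^*$ becomes a pivot, the output has value at least $G_{i^*}-2\eta$. If $i^*$ is discarded at level $\theta$, the output has value at least $\theta-\eta\geq G_{i^*}-\varepsilon$. This proves correctness.

Next, consider a round that uses an effective screen and turns $B$ into $B'$. On average, at most $|B|/2$ arms are strictly better than the pivot. If the pivot estimate is accurate, only those arms can exceed $\theta+\eta$. Hence
$$
\mathbb E\big[|B'|\mid\text{past}\big]\leq\big(\tfrac12+\tfrac1{40}+\tfrac14\big)|B|+1\leq0.8|B|+1.
$$
After $\lceil5\log K\rceil$ such rounds, the expected number of arms is at most $6$. With probability at least $3/4$, at most $24$ arms remain, and the next $24$ rounds remove them.

Let $s^*\leq2(M+s_r)$ be the first number of the form $2^jM$ that is at least $s_r$. One execution of step 2 makes at most $2Rs$ pulls. The value $2^js^*$ is reached with probability at most $4^{-j}$. The cost is therefore at most
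$$
4Rs^*+\sum_{j\geq1}4^{-j}\cdot2R\,2^js^*=6Rs^*.\qquad\square
$$

The algorithm does not take a horizon as input. Markov's inequality gives the following guarantee when it is interrupted.

**Corollary 2 (Fixed budget).** Under the assumptions of Theorem 1, stop after at most $T$ pulls and return the best pivot so far, or any arm if there is none. The regret exceeds $\varepsilon$ with probability at most $\delta+12R(M+s_r)/T$.

Our lower bounds use the following version of the classical hidden-arm argument. The *$n$-sample law* of a prior is obtained by drawing a distribution from the prior and then $n$ samples from that distribution.

**Lemma 3 (Hidden arm).** Let $\Pi_0$ and $\Pi_1$ be finitely supported priors whose $n$-sample laws are within total variation $1/10$. Consider the instances in which, among $k\geq2$ designated arms, one lies in the support of $\Pi_1$ and the rest lie in the support of $\Pi_0$. The other $K-k$ arms are fixed. Suppose that the $\Pi_1$-arm always exceeds every other arm by more than $\varepsilon$.

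Then any policy correct on all these instances has cost at least $k(n+1)/100$ on one of them.

The proofs of this lemma and of the remaining results are in the appendix.

## 5 Continuous Functionals

We give two screens for an arbitrary continuous functional. The first attains the optimal cost per arm for that functional. The second has an explicit cost that depends on the functional only through $\omega$.

### 5.1 The optimal cost per arm

A *test* on $n$ samples is a $[0,1]$-valued function of them. Let $n_r(\varepsilon)$ be the least $n\geq0$ such that, for every admissible $V$ of dimension at most $r$ and every real $t$, some test $\phi$ on $n$ samples satisfies
$$
\begin{aligned}
\mathbb E_P\phi&\geq0.99&&\text{for all distributions }P\in V\text{ with }G(P)\leq t,\\
\mathbb E_P\phi&\leq0.01&&\text{for all distributions }P\text{ with }G(P)>t+\varepsilon.
\end{aligned}\tag{3}
$$
This number is finite by continuity. Only the first line of (3) is restricted to $V$. The test is therefore safe even when $V$ is wrong.

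**Theorem 4 (Every continuous functional).** For every $r\leq S$,
$$
\mathrm{OPT}_r\geq cK\,n_r(\varepsilon).
$$
Conversely, there are sound screens such that, simultaneously for all $r\leq S$, the cost of Pooled Elimination on $\mathcal D_r$ is at most
$$
C\log K\left[M+n\left(K\beta+rS\log\frac{S(n+1)}{\omega}\right)\right],
\qquad n=n_r(\varepsilon-3\eta).
$$

Thus, once $K\geq rS+M$, the optimal cost per arm is $n_r$, up to logarithmic factors and the slack $3\eta$. Finding a suitable test costs about as much as $rS$ additional arms.

### 5.2 An explicit bound

The second screen learns a few random arms well. It then learns each remaining arm from a small sample, and checks the result with an identity test. A cheap check requires accuracy in the divergence
$$
\chi^2(P\|Q)=\sum_xP(x)^2/Q(x)-1.
$$
The difficulty is that this divergence is sensitive to underestimated probabilities, while the span of the arms is known only through noisy samples.

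We first show that the noisy span contains a pointwise upper bound of mass close to one. The use of leverage scores in the proof follows Cohen et al. (2015).

**Lemma 5 (Domination).** Suppose that the arms in $B$ span a space of dimension at most $r+1$. Let $0<\gamma\leq1/2$, and set
$$
k=40(r+1),\qquad m=\lceil S\gamma^{-2}\log(20S)\rceil.
$$
Draw $i_0,\dots,i_k$ independently and uniformly from $B$. Let $W$ be the span of $u$ and the empirical distributions of $m$ fresh samples from each of $i_1,\dots,i_k$. With probability at least $9/10$, some $g\in W$ satisfies $g\geq P_{i_0}$ and $|g|\leq1+2\gamma$.

Next, we show that the existence of such a $g$ suffices for learning in $\chi^2$. Let $W$ be admissible of dimension $d$, and let $W_+$ be its cone of nonnegative vectors. Using Lebesgue measure on $W$, define
$$
Z(x_1,\dots,x_n)=\int_{W_+}e^{-|f|}\prod_{j=1}^nf(x_j)\,df,
\qquad
Q_W(y\mid x_1,\dots,x_n)=\frac{Z(x_1,\dots,x_n,y)}{(n+d)Z(x_1,\dots,x_n)}.
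$$
This is the Bayes predictor for the uniform prior on the distributions in $W$, in the spirit of Cover (1991).

**Lemma 6 (Rule of succession for a subspace).** The function $Q_W(\cdot\mid x_1,\dots,x_n)$ is a distribution. If $P\leq g$ for some $g\in W$, and $X_1,\dots,X_n$ are independent samples from $P$, then
$$
1+\mathbb E\,\chi^2\big(P\,\|\,Q_W(\cdot\mid X_1,\dots,X_n)\big)\leq|g|\,\frac{n+d}{n+1}.
$$

For $W=\mathbb R^S$, this is the known bound for Laplace's estimator (Kamath et al., 2015). In general, the bound does not depend on $S$, and $P$ need not lie in $W$. We combine the two lemmas with the learn-then-test method of Acharya et al. (2015).

**Theorem 7 (Explicit bound).** Take $\eta=\varepsilon/4$. There are sound screens such that, simultaneously for all $r\leq S$, the cost of Pooled Elimination on $\mathcal D_r$ is at most
$$
C\log K\left[\frac{rS\log S}{\omega^4}+\frac{K(r+\beta\sqrt S)}{\omega^2}\right].
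$$

## 6 Information Theoretic Functionals

Let $H(P)=-\sum_xP(x)\log P(x)$. In this section, $\tilde O$ and $\tilde\Theta$ hide powers of $\log(KS\beta/\varepsilon)$.

To maximise entropy, we compress the samples of all remaining arms with one sequential code, and discard the arms that receive short descriptions. Soundness follows from the classical fact that expected code length is at least the entropy, as used by Cover and King (1978).

This screen is effective on a larger class than $\mathcal D_r$. Call a row-stochastic matrix $F$ an *$r$-model* if there are vectors $a_i,b_x\in\mathbb R^{r+1}$ such that either
$$
F_i(x)=\langle a_i,b_x\rangle\ \text{ for all }i,x,
\qquad\text{or}\qquad
F_i(x)=\exp\langle a_i,b_x\rangle\ \text{ for all }i,x.
$$
The second form includes maximum entropy language models (Berger et al., 1996) with $r$ shared, unknown features. Let $\mathcal L_r$ be the class of instances for which some $r$-model satisfies $\mathrm{KL}(P_i\|F_i)\leq\varepsilon/200$ for every $i$. Then $\mathcal D_r\subseteq\mathcal L_r$.

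**Theorem 8 (Maximum entropy).** Let $G=H$. There are sound screens such that, simultaneously for all $r\leq S$, the cost of Pooled Elimination on $\mathcal L_r$ is
$$
\tilde O\left(\frac{r(S+K)}{\varepsilon}+\frac{K\log(1/\delta)}{\varepsilon^2}\right).
$$
Conversely, if $3\leq r\leq\min(K,S)$ and $\varepsilon\leq1/48$, then
$$
\mathrm{OPT}_r\geq c\left(\frac{r(S+K)}{\varepsilon\log S}+\frac{K\log(1/\delta)}{\varepsilon^2}\right). \tag{4}
$$

To minimise entropy, one must show that the discarded arms have high entropy. A code cannot show this, and the problem is harder.

**Theorem 9 (Minimum entropy).** Let $G=-H$, and fix $\varepsilon\leq1/48$ and $\delta$. For $3\leq r\leq\min(K,S)$,
$$
\mathrm{OPT}_r=\tilde\Theta\big(r(S+K)+K\sqrt S\big),
$$
with constants depending on $\varepsilon$ and $\delta$. The algorithm of Theorem 7 attains this bound.

Finally, call a policy *label-blind* if the law of its actions and output is unchanged when the symbols of each arm are permuted, with a separate permutation for each arm. This covers every policy that sees the arms only through symmetric single-arm statistics, however it allocates its pulls.

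**Theorem 10 (Separate estimates do not suffice).** Let $G=H$ or $G=-H$, let $\varepsilon\leq1/48$, and let $S$ exceed an absolute constant. Every label-blind policy that is correct on $\mathcal D_2$ has cost at least $cKS/(\varepsilon\log S)$ on some instance in $\mathcal D_2$.

## 7 Conclusions

We have shown that a functional bandit can exploit similarity between its arms while remaining correct when there is none. For a continuous functional and many arms, the optimal cost per arm is that of a one-arm test tailored to the span of the arms. For $K\geq S$ and fixed accuracy, this cost is about $r$ when maximising entropy and about $r+\sqrt S$ when minimising it. Symmetric single-arm estimation costs about $S$.

Several limitations remain. We have not determined the logarithmic factors, or the dependence on $\varepsilon$ for minimum entropy. The results concern finite alphabets and continuous functionals, so they exclude value-at-risk. The screens of Theorems 4 and 8 use exponentially large families of candidates. It is open whether the full rate of Theorem 8 can be attained in polynomial time.

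## A Appendix: Proofs

We use three published results in the following forms.

**Fact A** (Acharya et al., 2015; Daskalakis et al., 2018). There is an absolute constant $0<c_1\leq1$ with the following property. Given $Q$ and $C\sqrt S/\omega^2$ samples from $P$, one can distinguish $\chi^2(P\|Q)\leq c_1\omega^2$ from $\|P-Q\|_1>\omega$ with error probability at most $1/3$. Repeating $C\beta$ times lowers the error to $\delta'$.

**Fact B** (Warren, 1968; Alon, 1995). A list of $m$ real polynomials of degree at most two in $v$ variables has at most $(16em)^v$ sign patterns in $\{-,0,+\}^m$.

**Fact C** (the lower-bound construction of Valiant and Valiant, 2011). There are absolute constants $c_0>0$ and $z_0$ such that, for every $z\geq z_0$, two distributions $A^+$ and $A^-$ on $z$ symbols have the following properties. First, $H(A^+)\geq H(A^-)+1/2$. Second, after a uniformly random relabelling, their $\lfloor c_0z/\log z\rfloor$-sample laws are within total variation $1/20$.

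### Proof of Lemma 3

Let $T=k(n+1)/10$, and suppose that the cost is below $T/10$ on every instance considered. Abort the policy, without output, if it asks for more than $T$ pulls. By Markov's inequality, the truncated policy fails with probability at most $0.2$ on each instance.

Run it in an auxiliary experiment where all $k$ designated arms are drawn independently from $\Pi_0$. Let $N_j$ count the pulls of arm $j$. Summing over the designated arms,
$$
\sum_j\big[\mathbb P(N_j\geq n+1)+\mathbb P(\text{output is }j)\big]\leq k/10+1\leq0.6k.
$$
For some $j$, the event that $N_j\leq n$ and $j$ is not output therefore has probability at least $0.4$.

This event depends on arm $j$ only through its first $n$ samples. If arm $j$ is drawn from $\Pi_1$ instead, the event still has probability at least $0.3$. It is then a failure, which is a contradiction. $\square$

### Proof of Theorem 4

*Lower bound.* We may assume that $n_r(\varepsilon)\geq1$. Choose $V$ and $t$ for which (3) is impossible with $n_r(\varepsilon)-1$ samples. Both families in (3) are nonempty, since otherwise a constant test would work. Let $n=\lfloor(n_r(\varepsilon)-1)/C_0\rfloor$, where $C_0$ is a large absolute integer.

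Suppose that the convex hulls of the $n$-fold product laws of the two families are at total variation distance at least $1/10$. The separation theorem then gives a test whose expectations on the two families are separated by $1/10$. Averaging it over $C_0$ independent blocks and thresholding gives (3), by Hoeffding's inequality. This contradicts the choice of $V$ and $t$.

Hence there are finitely supported priors on the two families whose $n$-sample laws are within $1/10$. Apply Lemma 3 with $k=K$. All its instances lie in $\mathcal D_r$, and $n+1\geq n_r(\varepsilon)/C_0$.

*A finite family of subspaces.* Now let $n=n_r(\varepsilon-3\eta)$ and $\rho=\min\{\omega,1/(100(n+1))\}$. Let $\mathcal W$ consist of the subspaces spanned by $u$ and $r-1$ vectors whose entries lie in $[-1,1]$ and are multiples of $\rho/(4S^2)$. Then
$$
\log|\mathcal W|\leq rS\log(9S^2/\rho).
$$

Let $V$ be admissible of dimension at most $r$. Take an orthonormal basis $(v_j)$ of the orthogonal complement of $u$ in $V$. Round its entries towards zero to the grid, obtaining vectors $\tilde v_j$ that span, with $u$, a subspace $W^*\in\mathcal W$.

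A distribution $P\in V$ has the form $u+\sum_jc_jv_j$ with $|c_j|\leq1$. Consequently,
$$
g=(1+\rho/4)u+\sum_jc_j\tilde v_j
\qquad\text{satisfies}\qquad
P\leq g\leq P+(\rho/2)u.
$$
Thus $P'=g/|g|$ is a distribution in $W^*$ with $\|P'-P\|_1\leq\rho$.

*The screen.* For each $W\in\mathcal W$, fix a test $\phi_W$ on $n$ samples satisfying (3) for the subspace $W$, the level $t=\theta+2\eta$ and the separation $\varepsilon-3\eta$.

Draw $C\log(2|\mathcal W|)$ blocks of $n$ samples, each from an independently and uniformly chosen arm of $B$. Select the test with the largest average over these blocks. Evaluate it on $C\beta$ fresh blocks from each arm, and discard the arms whose average is at least $0.03$. This takes at most
$$
s_r=Cn\big(K\beta+rS\log(S(n+1)/\omega)\big)
$$
pulls, which is nondecreasing in $r$.

*Soundness.* If $G_i>\theta+\varepsilon-\eta$, every $\phi_W$ has expectation at most $0.01$ under $P_i$. Hoeffding's inequality for the fresh blocks bounds the probability of discarding arm $i$ by $\delta'$.

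*Effectiveness.* Let $V$ witness membership in $\mathcal D_r$. Let $p$ be the fraction of arms in $B$ that lie in $V$ and have value at most $\theta+\eta$. For such an arm $P$, (1) gives $G(P')\leq\theta+2\eta$. Therefore
$$
\mathbb E_P\phi_{W^*}\geq0.99-n\rho\geq0.98.
$$

With probability at least $0.99$, all the selection averages are within $0.01$ of their expectations. The expectation of the selected test, averaged over $B$, is then at least $p-0.04$. It is consequently at least $0.05$ on a fraction at least $p-0.09$ of the arms. Each of these arms is discarded with probability at least $1-\delta'$.

The expected discarded fraction is thus at least $p-0.09-\delta'-0.01\geq p-1/4$. At most one arm lies outside $V$, so the screen is effective on $\mathcal D_r$. The classes $\mathcal D_r$ are nested, and Theorem 1 completes the proof. $\square$

### Proof of Lemma 5

Form the matrix with rows $P_{i_0},\dots,P_{i_k}$. Let $\Gamma$ be the orthogonal projection of $\mathbb R^{k+1}$ onto its column space. The trace of $\Gamma$ is at most $r+1$. By exchangeability and Markov's inequality, $\lambda=\Gamma_{00}$ exceeds $1/2$ with probability at most $2(r+1)/(k+1)\leq1/20$.

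Condition on indices for which $\lambda\leq1/2$, and put $a_j=\Gamma_{0j}/(1-\lambda)$. Since $\Gamma$ fixes the matrix and $\Gamma^2=\Gamma$,
$$
P_{i_0}=\sum_{j=1}^ka_jP_{i_j},\qquad
\sum_{j=1}^ka_j=1,\qquad
\sum_{j=1}^ka_j^2=\frac{\lambda}{1-\lambda}\leq1.
$$
Write $\widehat P_j$ for the empirical distributions, and define
$$
f=\sum_{j=1}^k(a_j+\gamma a_j^2)\widehat P_j,\qquad g=f+\gamma u.
$$
Then $g\in W$ and $|g|\leq1+2\gamma$.

Fix a symbol $x$. The variables $m\widehat P_j(x)$ are independent and binomial. Using $e^{-y-y^2}\leq1-y$ for $|y|\leq1/2$, we obtain
$$
\mathbb Ee^{-\gamma mf(x)}
\leq\prod_{j=1}^k\big(1-\gamma a_jP_{i_j}(x)\big)^m
\leq e^{-\gamma mP_{i_0}(x)}.
$$
By Markov's inequality,
$$
\mathbb P\big(g(x)<P_{i_0}(x)\big)\leq e^{-\gamma^2m/S}\leq\frac1{20S}.
$$
A union bound over $x$ finishes the proof. $\square$

### Proof of Lemma 6

The vector $u$ is interior to $W_+$ in $W$, and $|f|=\|f\|_1$ on $W_+$. All the integrals are therefore finite and positive. By scaling,
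$$
\int_{W_+}e^{-t|f|}\prod_{j=1}^nf(x_j)\,df=t^{-(n+d)}Z(x_1,\dots,x_n).
$$
Differentiating at $t=1$ gives $\sum_yZ(x_1,\dots,x_n,y)=(n+d)Z(x_1,\dots,x_n)$. Thus $Q_W$ is a distribution.

Now take a sequence $\mathbf x$ of $n+1$ symbols, and let $\mathbf x^{-j}$ omit its $j$-th entry. For $t\geq0$, the translate $W_++tg$ is contained in $W_+$. Hence
$$
e^{-t|g|}\int_{W_+}e^{-|f|}\prod_{j=1}^{n+1}\big(f(x_j)+tg(x_j)\big)\,df\leq Z(\mathbf x),
$$
with equality at $t=0$. The integral is a polynomial in $t$. Taking the right derivative at zero gives
$$
\sum_jg(x_j)Z(\mathbf x^{-j})\leq|g|Z(\mathbf x),
\qquad\text{that is,}\qquad
\sum_{j=1}^{n+1}\frac{g(x_j)}{Q_W(x_j\mid\mathbf x^{-j})}\leq|g|(n+d).
$$

Let the entries of $\mathbf x$ be independent samples from $P$. Since $g\geq P$, each of the $n+1$ terms in the last sum has expectation at least $1+\mathbb E\chi^2(P\|Q_W)$. $\square$

### Proof of Theorem 7

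*The screen.* Set $\gamma=c_1\omega^2/80$, and construct $W$ as in Lemma 5. Its dimension is at most $k+1$. For each $i\in B$, draw $n=\lceil k/\gamma\rceil$ fresh samples and compute the predictor $Q_i$ of Lemma 6.

On further fresh samples, apply the test of Fact A to $P_i$ and $Q_i$, with error probability $\delta'$. Discard arm $i$ if the test declares the two distributions close and $G(Q_i)\leq\theta+2\eta$.

*Soundness.* Suppose that $G_i>\theta+\varepsilon-\eta=\theta+3\eta$ and $G(Q_i)\leq\theta+2\eta$. By (1), $\|P_i-Q_i\|_1>\omega$. The arm is therefore discarded with probability at most $\delta'$.

*Effectiveness.* On $\mathcal D_r$, the arms span a space of dimension at most $r+1$. Let $i$ be a uniformly random arm of $B$. The conclusion of Lemma 5 holds for $i$ with probability at least $9/10$. Conditionally on any $(i,W)$ for which it holds, Lemma 6 gives
$$
\mathbb E\chi^2(P_i\|Q_i)\leq(1+2\gamma)(1+\gamma)-1\leq4\gamma.
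$$
With conditional probability at least $19/20$, we thus have $\chi^2(P_i\|Q_i)\leq c_1\omega^2$. In that case $\|P_i-Q_i\|_1\leq\omega$ by Cauchy–Schwarz, so $G(Q_i)\leq G_i+\eta$. Also, the test declares closeness with probability at least $1-\delta'$.

The probability that $G_i\leq\theta+\eta$ and arm $i$ is kept is therefore at most $1/10+1/20+\delta'<1/4$.

The screen makes at most $km+K(n+C\beta\sqrt S/\omega^2)$ pulls. Theorem 1 and (2) give the result. $\square$

### Proof of Theorem 8: upper bound

Take $\eta=\varepsilon/4$. The plug-in entropy from $M$ samples has bias
$$
\mathbb E\,\mathrm{KL}(\widehat P\|P)\leq\mathbb E\chi^2(\widehat P\|P)\leq S/M
$$
in absolute value. Changing one sample changes it by at most $(1+\log M)/M$. By McDiarmid's inequality, we may take $M=\tilde O(S/\varepsilon+\beta/\varepsilon^2)$.

*A finite family of codes.* Let $J=\lceil50S/\eta\rceil$ and $L=\log(2J)$. Given an $r$-model $F$ with rows indexed by $B$, round each entry up to a positive multiple of $1/J$, and normalise the rows. Before normalisation, each row sum is at most $1+S/J$. The resulting matrix therefore satisfies
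$$
\widetilde F_i(x)\geq\frac{F_i(x)}{1+\eta/50},\qquad \widetilde F_i(x)\geq e^{-L}. \tag{5}
$$

Let $\mathcal F$ be the set of all matrices obtained in this way. The rounding is determined by the signs of $\langle a_i,b_x\rangle-j/J$, or of $\langle a_i,b_x\rangle-\log(j/J)$, for $1\leq j\leq J$. In each case, there are at most $KSJ$ quadratic polynomials in at most $(r+1)(S+K)$ variables. By Fact B,
$$
\ell:=\log|\mathcal F|\leq Cr(S+K)\log(KS/\varepsilon).
$$

*The screen.* Visit the arms of $B$ in a fixed order, and draw
$$
n=\left\lceil\frac{25\ell}{|B|\eta}+\frac{2L^2\beta}{\eta^2}\right\rceil
$$
samples from each. Predict every sample with the Bayes mixture over $\mathcal F$. Start from the uniform prior, and carry the posterior over from one arm to the next.

Let $Y_i$ be the total log-loss on the samples of arm $i$. Discard arm $i$ if $Y_i\leq n(\theta+2\eta)$. The number of pulls is at most
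$$
s_r=C\left(\frac{r(S+K)\log(KS/\varepsilon)}{\varepsilon}+\frac{KL^2\beta}{\varepsilon^2}\right).
$$

*Soundness.* Write
$$
Y_i=nH(P_i)+D_i+E_i.
$$
Here $D_i\geq0$ is the sum of $\mathrm{KL}(P_i\|Q)$ over the $n$ predictions $Q$ made for arm $i$, and $E_i$ is a sum of martingale differences. By (5), each loss lies in $[0,L]$. The Azuma–Hoeffding inequality gives
$$
\mathbb P(E_i\geq n\eta/2)\leq\delta',\qquad
\mathbb P(E_i\leq-n\eta/2)\leq\delta'. \tag{6}
$$
An arm with $H(P_i)>\theta+3\eta$ can be discarded only if $E_i<-n\eta$. The screen is therefore sound.

*Effectiveness.* On $\mathcal L_r$, (5) gives a matrix $\widetilde F\in\mathcal F$ with $\mathrm{KL}(P_i\|\widetilde F_i)\leq\eta/25$ for all $i\in B$. The mixture assigns the data at least $e^{-\ell}$ times their probability under $\widetilde F$. Taking expected logarithms, as in Yang and Barron (1999), we get
$$
\sum_{i\in B}\mathbb ED_i\leq\ell+\frac{n|B|\eta}{25}\leq\frac{2n|B|\eta}{25}.
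$$

An arm with $H(P_i)\leq\theta+\eta$ can be kept only if $D_i>n\eta/2$ or $E_i>n\eta/2$. By Markov's inequality and (6), the expected number of such arms is at most $(4/25+\delta')|B|<|B|/4$. The classes $\mathcal L_r$ are nested, so Theorem 1 applies. $\square$

### Proof of Theorem 8: lower bound

We prove (4) for both $G=H$ and $G=-H$. Its three terms can be treated separately, since their sum is at most three times the largest.

*The confidence term.* Use Bernoulli arms on two fixed symbols. All such instances lie in $\mathcal D_3$. The binary entropy has derivative at least $\log2$ on $[1/4,1/3]$.

For $G=H$, give arm 1 the parameter $1/4+2\varepsilon$ and all other arms the parameter $1/4$. Only arm 1 is $\varepsilon$-optimal. If the parameter of an arm $i\neq1$ is changed to $1/4+4\varepsilon$, then only arm $i$ is $\varepsilon$-optimal. This change has KL divergence at most $86\varepsilon^2$ per pull.

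Let $N_i$ count the pulls of arm $i$ in the first instance. The change-of-measure inequality (Kaufmann et al., 2016, Lemma 1), applied to the event that arm 1 is output, gives
$$
86\varepsilon^2\,\mathbb EN_i\geq\mathrm{KL}\big(\mathrm{Ber}(1-\delta)\,\|\,\mathrm{Ber}(\delta)\big)\geq c\log(1/\delta).
$$
Summing over $i$ yields $\mathrm{OPT}_r\geq cK\log(1/\delta)/\varepsilon^2$. For $G=-H$, use the parameters $1/3-2\varepsilon$, $1/3$ and $1/3-4\varepsilon$ instead.

*Two hard priors.* Take $A^\pm$ from Fact C on $z\leq S-1$ symbols, and let $e_\bot$ be the point mass on a further symbol. Define
$$
P^\pm=(1-3\varepsilon)e_\bot+3\varepsilon A^\pm.
$$
Then $H(P^+)-H(P^-)\geq3\varepsilon/2$. Relabelling the $z$ symbols uniformly at random gives two priors.

Put $n_0=\lfloor c_0z/\log z\rfloor$, increasing $z_0$ if necessary so that $n_0\geq1$. Let $n=\lfloor n_0/(60\varepsilon)\rfloor$. By Markov's inequality, more than $n_0$ of $n$ samples differ from $\bot$ with probability at most $1/20$. The positions of those samples have the same law under both priors. By Fact C, the two $n$-sample laws are within total variation $1/10$.

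Let $\Pi_1$ be the prior with the larger value of $G$. Set any non-designated arms to $e_\bot$ when $G=H$, and to $u$ when $G=-H$. Lemma 3 gives a cost of at least
$$
\frac{ckz}{\varepsilon\log z}. \tag{7}
$$

*The dimension terms.* First take $k=r-1$ and $z=S-1$. All arms except the best lie in the span of $u$, $e_\bot$ and $r-2$ further vectors. The instances thus belong to $\mathcal D_r$, and (7) gives the term $rS/(\varepsilon\log S)$.

Next take $k=K$ and $z=r-2$. All arms are supported on the same $r-1$ symbols, so the instances again belong to $\mathcal D_r$. This gives the term $rK/(\varepsilon\log S)$.

If $z<z_0$ in either case, the corresponding term is at most $CK/\varepsilon^2$. It is then covered by the confidence term. $\square$

### Proof of Theorem 9

If $\|P-Q\|_1\leq\omega\leq1/2$, then $|H(P)-H(Q)|\leq\omega\log(S/\omega)$ (Cover and Thomas, 2006, Theorem 17.3.3). Hence (1) holds with $\eta=\varepsilon/4$ and $\omega=c\varepsilon/\log(S/\varepsilon)$. Theorem 7 gives the upper bound.

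We have already proved (4) for $G=-H$, so it remains to show that $\mathrm{OPT}_r\geq cK\sqrt S$. Let $\Pi_0$ be concentrated on $u$. Let $\Pi_1$ choose the uniform distribution on a uniformly random set of $\lfloor S/2\rfloor$ symbols. The entropy gap is at least $\log2>\varepsilon$.

Take $n=\lfloor\sqrt S/4\rfloor$ samples. Under either prior, a symbol repeats with probability at most $n^2/(2\lfloor S/2\rfloor)<1/10$. Conditionally on no repetition, both samples are uniform over sequences of distinct symbols. The two laws are therefore within total variation $1/10$. Lemma 3 with $k=K$ gives the bound, and all its instances lie in $\mathcal D_1$. $\square$

### Proof of Theorem 10

Use the construction leading to (7), with $k=K$ and $z=S-1$. Each of its instances is obtained, by relabelling the arms separately, from an instance in which one arm is one of $P^\pm$ and all remaining arms are the other. These latter instances lie in $\mathcal D_2$.

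A label-blind policy that is correct on $\mathcal D_2$ is therefore correct on all the relabelled instances, and relabelling does not change its cost. By (7), its cost is at least $cKS/(\varepsilon\log S)$ on some instance in $\mathcal D_2$. $\square$
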